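\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\def\1{{\bf 1}}
\def\Ex{{\bf E}}
\def\Pb{{\bf P}}
\def\TT{{\mathbb T}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\d{{\rm d}}
\def\sgn{{\rm sgn}}

\begin{document}

\title{{\bf On Threshold Estimation with an Explosive Inner Regime and Small Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-sided TAR model of Chan and Kutoyants with slopes $|\rho_1|>1>|\rho_2|>0$ and noise level $\sigma\to0$. The accuracy of threshold estimation turns out to depend on the arithmetic of $\alpha=\log|\rho_1|/\log|\rho_1/\rho_2|$. We find the limit of the intensity of the Poisson process in the limit likelihood ratio. It is explicit, and it is discontinuous exactly where $\alpha$ is rational. When the noise decreases with the sample size $n$, and $\sigma^2\log n\to0$, the Poisson limit holds if and only if $n\min_{m\ge1}(m^2\sigma^2+\|m\alpha\|)\to\infty$. For almost all slopes this requires only $\sigma^{-2/3+o(1)}$ observations, although the series needs a time of order $\sigma^{-2}$ to forget its initial value.
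\end{abstract}

\section{Introduction}

The threshold of a TAR model (Tong \cite{To}) is a basic example of a non-regular parameter. Chan \cite{Ch} proved that its least squares estimator converges at rate $n$ to a functional of a compound Poisson process. Chan and Kutoyants \cite{CK} found the limit law and the limit moments of the Bayesian estimator. Chigansky and Kutoyants \cite{ChK} extended the Bayesian theory to nonlinear regimes and non-Gaussian noise.

The limit in \cite{CK} is determined by a signal-to-noise ratio $\gamma$ and an intensity $\lambda$. The role of $\gamma$ is well understood. Small $\gamma$ leads to the Brownian limit used by Hansen \cite{Ha}, and Dachian and Negri \cite{DN} treat both $\gamma\to0$ and $\gamma\to\infty$ with the intensity normalized to one. The intensity is known only through the integral equation for the stationary density, which has been solved in special cases, see And\v el, Netuka and Zv\'ara \cite{ANZ}.

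In the model of \cite{CK} the threshold acts on $|X_j|$ and the inner slope is unrestricted. If the inner regime is explosive, then the noise-free recursion crosses the threshold forever, and in logarithmic coordinates it is a rotation of a circle. (This conjugacy is classical for maps with two slopes, see Boshernitzan \cite{Bo}.) We ask how well the threshold of such a series can be estimated when the noise is small.

Our first purpose is to compute the limit of $\lambda$. It is given by one formula for irrational rotations and by another for rational ones. A change of the slopes, however small, can therefore change the limiting risk by a fixed factor.

Our second purpose is to decide how many observations the Poisson approximation needs. The closest result is due to Faranda, Freitas, Lucarini, Turchetti and Vaienti \cite{FF}. They prove the exponential law for rare visits of a rotation with additive noise of fixed size, and they observe numerically that weak noise requires very long samples. Related results on pair correlations of random walks with a fixed step distribution are in \cite{FGW} and \cite{Bor}. We let the noise vanish and obtain a necessary and sufficient condition, for every rotation number. The mixing arguments of \cite{Ch}, \cite{CK} and \cite{FF} do not reach this range, because the whole sample may be much shorter than the mixing time. Moreover, the noise on our circle has a variance which jumps exactly at the point to be estimated.

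Section 2 contains the results and their proofs. Section 3 gives examples, Section 4 treats the one-sided threshold, and Section 5 comments on the results and their limits.

\section{Main result}

We observe $X_0,\dots,X_n$ from the stationary solution of
\begin{equation}\label{model}
X_{j+1}=\rho_1X_j\1_{\{|X_j|<\vartheta\}}+\rho_2X_j\1_{\{|X_j|\ge\vartheta\}}+\varepsilon_{j+1},\qquad |\rho_1|>1>|\rho_2|>0,
\end{equation}
where the $\varepsilon_j$ are i.i.d. ${\cal N}(0,\sigma^2)$. The threshold $\vartheta$ is a fixed point of a bounded open interval $\Theta\subset(0,\infty)$. Let $f(\vartheta,x)$ be the stationary density. The intensity in \cite{CK} is $\lambda=2f(\vartheta,\vartheta)$.

Let ${\cal L}(\theta)$ be the likelihood given $X_0$, and put $Z_n(u)={\cal L}(\vartheta+u/n)/{\cal L}(\vartheta)$. The MLE $\hat\vartheta_n$ is the midpoint of the interval on which ${\cal L}$ is maximal. The Bayesian estimator $\tilde\vartheta_n$ is the posterior mean for a continuous positive prior density on $\Theta$.

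Introduce
$$
a=\log|\rho_1|,\qquad b=-\log|\rho_2|,\qquad L=a+b,\qquad\alpha=\frac aL,
$$
and
$$
\kappa=\begin{cases}\dfrac1L,&\alpha\text{ irrational},\\[3mm]
\dfrac1{q\sinh(L/q)},&\alpha=p/q\text{ in lowest terms}.\end{cases}
$$

\begin{theorem}\label{T1}
As $\sigma\to0$, the intensity $\lambda$ converges to $\lambda_0=\kappa/\vartheta$.
\end{theorem}

Denote by $\|x\|$ the distance from $x$ to $\ZZ$, and define $N=N(\sigma)$ by
$$
\frac1{N(\sigma)}=\min_{m\ge1}\left(m^2\sigma^2+\|m\alpha\|\right).
$$
Dirichlet's theorem gives $\frac12\sigma^{-2/3}\le N\le\sigma^{-2}$ for $\sigma\le1$. Let $\zeta_+,\zeta_-$ be independent exponential variables with parameter $\lambda_0$.

\begin{theorem}\label{T2}
Let $\sigma=\sigma_n\to0$ with $\sigma_n^2\log n\to0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $n/N(\sigma_n)\to\infty$.
\item[(b)] The points $n(|X_j|-\vartheta)$, $0\le j<n$, converge in distribution to a Poisson process of intensity $\lambda_0$.
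\item[(c)] The finite dimensional distributions of $Z_n(u)$ converge to those of $\1_{\{-\zeta_-<u<\zeta_+\}}$.
\end{enumerate}
If they hold, then $n(\hat\vartheta_n-\vartheta)$ and $n(\tilde\vartheta_n-\vartheta)$ both converge in distribution to $(\zeta_+-\zeta_-)/2$, which has density $\lambda_0e^{-2\lambda_0|u|}$.
\end{theorem}

We first reduce the theorems to three conditions on a Markov chain on the circle. We then check these conditions for irrational and for rational $\alpha$. The necessity of (a) is proved last.

\subsection{Reduction to three conditions}

Since $N(\sigma/\vartheta)\asymp N(\sigma)$, we may rescale so that $\vartheta=1$. Throughout, $\sigma$ is small, and $c,C$ are positive constants independent of $\sigma$ and $n$. A quantity is {\it negligible} if it is $O(e^{-c/\sigma^2})$. It remains so after multiplication by powers of $1/\sigma$ and, in Theorem \ref{T2}, by powers of $n$.

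The moduli $R_j=|X_j|$ satisfy $R_{j+1}=|T(R_j)+\sigma\xi_{j+1}|$ with i.i.d. standard normal $\xi_j$. Here $T(r)=e^ar$ for $r<1$ and $T(r)=e^{-b}r$ for $r\ge1$. Put $\rho=\rho_2-\rho_1$, and fix a positive $\delta_0<\min(e^{-b}/2,|\rho|e^{-L}/4)$ such that
$$
J=[e^{-b}-\delta_0,\,e^a+\delta_0]\subset(e^{-L},e^L).
$$
As $T(J)\subset[e^{-b},e^a)$, the chain can leave $J$ only when $\sigma|\xi_j|>\delta_0$.

The probability $\Pb(R_0\notin J)$ is negligible. For values above $J$ this follows by iterating $(R_{j+1}-e^a)_+\le e^{-b}(R_j-e^a)_++\sigma|\xi_{j+1}|$. From any point below $J$, a run of $m=\lceil C\log(1/\sigma)\rceil$ innovations in $[1,2]$ leads into $J$. By stationarity,
$$
\sigma^{C}\,\Pb(R_0<\min J)\le\Pb(R_0\notin J,\,R_m\in J)=\Pb(R_0\in J,\,R_m\notin J),
$$
and the right side is negligible.

Let $\TT=\RR/L\ZZ$. For $y\in\TT$, write $|y|$ for the distance to $0$. Define the $L$-periodic function $v$ by $v(y)=e^{2(b-y)}$ for $0\le y<L$. Consider the chain on $\TT$ given by
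$$
Y_j=Y_0+ja+W_j,\qquad W_0=0,\qquad W_{j+1}=W_j+\log\bigl(1+\sigma\sqrt{v(Y_j)}\,\bar\xi_{j+1}\bigr),
$$
where the $\bar\xi_j$ are independent standard normal variables conditioned on $\sigma|\bar\xi_j|\le\delta_0$. This is the recursion for $\log R_j$ modulo $L$, as long as $R_j\in J$ and $\sigma|\xi_{j+1}|\le\delta_0$. Denote its transition density by $P(y,z)$, and put $\nu(z)=\Ex P(\log R_0,z)$.

The law of $\log R_0$ modulo $L$ is invariant under $P$ up to a negligible error in total variation. Both chains have transition densities at most $C/\sigma$. Consequently:
\begin{itemize}
\item $\nu(0)-\lambda$ is negligible, and so is $k^{-1}\sup|\nu P^k-\nu|$, uniformly in $k$;
\item if $Y_0$ has density $\nu$, the chains can be coupled so that, outside an event of negligible probability, $R_j\in J$ and $Y_j=\log R_j$ modulo $L$ for all $j\le n$.
\end{itemize}
From now on $Y_0$ has density $\nu$, unless a starting point is indicated.

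Let $\varphi_t$ be the ${\cal N}(0,t)$ density and $\bar\varphi_t$ its $L$-periodization. We use three elementary facts. First,
$$
|W_1|\le C\sigma|\bar\xi_1|,\quad \Ex_yW_1=-\tfrac12\sigma^2v(y)+O(\sigma^3),\quad \Ex_yW_1^2=\sigma^2v(y)+O(\sigma^3).
$$
The exponential martingale inequality therefore gives
\begin{equation}\label{max}
\Pb_y\Bigl(\max_{j\le k}|W_j|>t+Ck\sigma^2\Bigr)\le2e^{-ct^2/(k\sigma^2)}.
\end{equation}
Second, a change of variables gives
\begin{equation}\label{one}
\bigl|P(y,z)-\bar\varphi_{\sigma^2v(y)}(z-y-a)\bigr|\le C\sigma\,\bar\varphi_{C\sigma^2}(z-y-a).
\end{equation}
Third, if $Y_0=y$ and $|W_j|<|y+ja|$, then $v(Y_j)=v(y+ja)e^{-2W_j}$. If this holds for $1\le j<k$, then $e^{W_k}=1+\sigma\sum_{j<k}\sqrt{v(y+ja)}\,\bar\xi_{j+1}$. Hence, for $k\le\sigma^{-3}$ and $|t|\le L+1$,
\begin{equation}\label{gauss}
\Pb_y\bigl(|W_j|<|y+ja|\text{ for }1\le j<k,\ W_k\in\d t\bigr)\le C\varphi_{Ck\sigma^2}(t)\,\d t.
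\end{equation}

Put $G_M(y,z)=\sum_{k=1}^MP^k(y,z)$. We shall prove the following, with $M=\lceil\omega N\rceil$.
\begin{enumerate}
\item The density $\nu$ is bounded:
\begin{equation}\label{C1}
\sup_z\nu(z)\le C.
\end{equation}
\item The initial point is forgotten in the mean:
\begin{equation}\label{C2}
\lim_{\omega\to\infty}\limsup_{\sigma\to0}\sup_{|z|\le1/N}\int_\TT\Bigl|\frac{G_M(y,z)}M-\kappa\Bigr|\,\nu(y)\,\d y=0.
\end{equation}
\item There are no quick returns: if $\omega$ is fixed and $wN\to0$, then
\begin{equation}\label{C3}
\sup_{|y|\le w}\Pb_y\bigl(|Y_k|\le w\text{ for some }1\le k\le M\bigr)\to0.
\end{equation}
\end{enumerate}
The last two play the part of Leadbetter's conditions $D$ and $D'$ \cite{LLR}.

\medskip\noindent
{\bf Proof of Theorem \ref{T1}.} Up to a negligible term, $\nu(z)$ equals the integral $\int M^{-1}G_M(y,z)\nu(y)\,\d y$. By \eqref{C2}, $\nu(z)\to\kappa$ uniformly in $|z|\le1/N$. Take $z=0$. \hfill$\Box$

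\medskip\noindent
{\bf Proof of Theorem \ref{T2}, except (c)$\Rightarrow$(a).} Assume (a). Let $A$ be a finite union of bounded intervals, and call $j$ a hit if $Y_j\in A/n$. We have just seen that the expected number of hits tends to $\kappa|A|$. By Kallenberg's criterion \cite{Ka}, (b) will follow if the probability of no hit tends to $e^{-\kappa|A|}$.

Given $\epsilon>0$, fix $\omega$ such that the upper limit in \eqref{C2} is less than $\epsilon$. Let $B_k$ be the event that there is no hit at times $1,\dots,k$, and let $S$ count the hits in $(k,k+M]$. By the Markov property, uniformly in $k\le n$,
$$
\Ex\,S\1_{B_k}=\int_{A/n}\Ex\,\1_{B_k}G_M(Y_k,z)\,\d z=\frac{M|A|}n\bigl(\kappa\,\Pb(B_k)+O(\epsilon)\bigr).
$$
The difference $S-\1_{\{S\ge1\}}$ is at most the number of hits in $(k,k+M]$ which are followed by another within $M$ steps. Its mean is $o(M/n)$ by \eqref{C1} and \eqref{C3}. Thus
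$$
\Pb(B_{k+M})=\Pb(B_k)\bigl(1-\kappa|A|M/n\bigr)+O(\epsilon M/n).
$$
Since $M/n\to0$, iteration gives $\Pb(B_n)=e^{-\kappa|A|}+O(\epsilon)+o(1)$. This proves (b).

Let $D_+$ and $-D_-$ be the points $n(|X_j|-1)$ nearest to zero on its right and on its left, with $D_\pm=\infty$ if there is no such point. An observation with $|X_j|$ between $1$ and $1+u/n$ contributes $-(\rho^2X_j^2\pm2\rho X_j\varepsilon_{j+1})/(2\sigma^2)$ to $\log Z_n(u)$. The other observations contribute nothing. If $R_j\in J$ and $|\varepsilon_{j+1}|\le\delta_0$, the contribution is below $-c/\sigma^2$. So with probability tending to one, whether or not (a) holds,
\begin{equation}\label{ind}
Z_n=1\text{ on }(-D_-,D_+),\qquad Z_n\le e^{-c/\sigma^2}\text{ outside }[-D_-,D_+].
\end{equation}
Under (b) we have $(D_-,D_+)\Rightarrow(\zeta_-,\zeta_+)$. This gives (c) and the limit law of the MLE. In the two integrals which define $n(\tilde\vartheta_n-1)$, the part outside $[-D_-,D_+]$ is $O(n^2e^{-c/\sigma^2})$. By continuity of the prior density, $n(\tilde\vartheta_n-1)-(D_+-D_-)/2\to0$ in probability. \hfill$\Box$

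\subsection{Irrational rotation number}

Let $q=q(\sigma)$ attain the minimum which defines $N$. Let $p$ be the integer nearest to $q\alpha$, and put $\eta=qa-pL$. Then $p$ and $q$ are coprime, $q\to\infty$, and
\begin{equation}\label{q}
q^2\sigma^2+|\eta|/L=1/N,\qquad q^3\sigma^2\le C,\qquad q\le CN.
\end{equation}
For $1\le k<q$ we have $\|k\alpha\|>\|q\alpha\|$ and $\|k\alpha\|\ge1/q-\|q\alpha\|$. Hence $\|k\alpha\|\ge1/(2q)$.

The real numbers congruent to $z-ma$ modulo $L$ are
$$
z+iL/q-m\eta/q,\qquad i\equiv-mp\pmod q.
$$
We group them into {\it lines} according to $i$. On each line, $m$ runs through one residue class modulo $q$. Given $M\ge1$, put $\Omega=1+M/N$ and $d_i=|z+iL/q|$. Call a line {\it near} if $d_i\le2L\Omega/q$, and {\it far} otherwise. There are $O(\Omega)$ near lines. On a far line, the points with $m\le M$ have modulus at least $d_i/2$. Also
\begin{equation}\label{far}
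\sum_{\rm far}d_i^{-2}\le Cq^2/\Omega,\qquad M\sigma^2\le\Omega/q^2.
\end{equation}

We use the parametrix method (for Markov chains see \cite{KM}), freezing the variance along the backward orbit of the target. Put
$$
V_m=\sum_{r=1}^mv(z-ra)\asymp m,\qquad h_m(y,z)=\bar\varphi_{\sigma^2V_m}(y+ma-z),
$$
and let $e_1=P-h_1$ and $e_m=Ph_{m-1}-h_m$ for $m\ge2$. Telescoping gives
\begin{equation}\label{duh}
P^k=h_k+\sum_{m=1}^kP^{k-m}e_m.
\end{equation}
Write $H_M=\sum_{m\le M}h_m$ and $E_M=\sum_{m\le M}e_m$.

\begin{lemma}\label{L1}
If $M=\lceil\omega N\rceil$ with $\omega\ge1$, then
\begin{equation}\label{H}
\sup_z\int_\TT\bigl|M^{-1}H_M(y,z)-1/L\bigr|\,\d y\le C\omega^{-1/2}.
\end{equation}
For fixed $C_1$ and all $1\le k_0\le M$,
\begin{equation}\label{sum}
\sup_z\sum_{m=k_0}^M\bar\varphi_{C_1m\sigma^2}(z-ma)\le C\Omega^2\Bigl(N+\frac1{\sigma\sqrt{k_0}}\Bigr).
\end{equation}
\end{lemma}

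\noindent{\bf Proof.} In \eqref{H} we may drop the terms with $m\le M/\sqrt\omega$. Since $V_m$ increases, Abel summation bounds the Fourier coefficient of index $l\ne0$ of the remaining average by
$$
C\exp(-c\sqrt\omega\,l^2\sigma^2N)\,\min\bigl\{1,(\omega N\|l\alpha\|)^{-1}\bigr\}.
$$
Consider the points $(l\sigma\sqrt N,N\langle l\alpha\rangle)$, $l\in\ZZ$, where $\langle x\rangle$ is $x$ minus the nearest integer. By the definition of $N$, the difference $(x,y)$ of any two of them satisfies $x^2+|y|\ge1$. So they are $1/2$-separated in the maximum norm, and those with $l\ne0$ have $|x|\ge1/2$ or $|y|\ge3/4$. The sum of the squared coefficients is therefore $O(\omega^{-2})$. Parseval's identity gives \eqref{H}.

For \eqref{sum}, note that $t\mapsto\varphi_{C_1t\sigma^2}(x-t\eta/q)$ is unimodal. Its integral over $(0,M)$ is at most $\min(C\sqrt M/\sigma,\,q/|\eta|)$. Thus a near line contributes at most
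$$
\frac C{\sigma\sqrt{k_0}}+C\min\Bigl(\frac{\sqrt M}{q\sigma},\frac1{|\eta|}\Bigr)\le\frac C{\sigma\sqrt{k_0}}+C\sqrt\Omega\,N,
$$
because one of $q^2\sigma^2$ and $|\eta|/L$ is at least $1/(2N)$. On the far lines use $\varphi_t(x)\le C\sqrt t/x^2$. By \eqref{q} and \eqref{far} they contribute at most $C(1+M/q)\sigma\sqrt M\,q^2/\Omega\le C\sqrt\Omega\,N$. \hfill$\Box$

\medskip
For Liouville numbers the sum of the norms of the $e_m$ need not stay bounded, and the next lemma relies on cancellation between them. Put $\delta=\sqrt\sigma$.

\begin{lemma}\label{L2}
There are numbers $r_\sigma\to0$ such that, for all $M\ge1$,
\begin{gather*}
\sup_z\int_\TT|E_M(y,z)|\,\d y\le C+r_\sigma\Omega^2,\\
\sup_z\int_{|y|>\delta}|E_M(y,z)|\,\d y+\sup_{|z|\le\delta}\int_\TT|E_M(y,z)|\,\d y\le r_\sigma\Omega^2.
\end{gather*}
\end{lemma}

\noindent{\bf Proof.} Fix $z$. All norms are taken in the variable $y$.

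{\it Step 1: the main term.} Replacing $W_1$ by $\sigma\sqrt{v(y)}\,\xi$ changes $e_m$ by $O(\sigma/\sqrt m)$ in $L^1$. For $m=1$ this is \eqref{one}. For $m\ge2$, couple $\bar\xi$ with $\xi$ so that they agree when $\sigma|\xi|\le\delta_0$, and put $\Xi=|\xi|+|\bar\xi|$. The two increments are $O(\sigma\Xi)$ and differ by $O(\sigma^2\Xi^2)$. The change is thus at most
$$
C\,\Ex\,\sigma^2\Xi^2\bigl(\|h_{m-1}'\|_1+\sigma\Xi\|h_{m-1}''\|_1\bigr)\le C\sigma/\sqrt m.
$$
Let $x_m\in[-L/2,L/2)$ represent $z-ma$. After the replacement, $e_m$ is the periodization of
$$
\bigl[\varphi_{\sigma^2(V_m+v(y)-v(x_m))}-\varphi_{\sigma^2V_m}\bigr](y-x_m),\qquad y\in\RR.
$$
Put $s_m(y)=\1_{\{y\ge0\}}-\1_{\{x_m\ge0\}}$ and $v_*=v(0)-v(0-)$. Then $v(y)-v(x_m)=v_*s_m(y)+O(|y-x_m|)$. By the heat equation, the displayed function equals
$$
b_m(y)+O\Bigl(\frac{|y-x_m|}m+\frac{|s_m(y)|}{m^2}\Bigr)\varphi_{Cm\sigma^2}(y-x_m),
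$$
where
$$
b_m(y)=\tfrac12v_*\sigma^2s_m(y)\,\varphi''_{\sigma^2V_m}(y-x_m).
$$
The errors of size $\sigma/\sqrt m$ add up to $O(\sigma\sqrt M)=O(\sqrt\Omega/q)$. Those of size $m^{-2}$ with $m>q$ add up to $O(1/q)$. What remains of the $m$-th term is bounded by $Cm^{-1}|s_m(y)|\varphi_{Cm\sigma^2}(y-x_m)$. Its norm is therefore at most
\begin{equation}\label{crude}
Cm^{-1}\exp\bigl(-cx_m^2/(m\sigma^2)\bigr).
\end{equation}

{\it Step 2: $m\le q$.} The points $x_1,\dots,x_q$ are $L/(2q)$-separated, and $m\sigma^2\le C/q^2$. So the sum of \eqref{crude} over $m_0\le m\le q$ is at most $C/m_0$. If $|z|\le\delta$, each term with fixed $m$ tends to zero, because $ma\ne0$ in $\TT$. The whole sum is then $o(1)$. For arbitrary $z$, we have $|y-x_m|\ge|y|$ wherever $s_m(y)\ne0$. Hence the region $|y|>\delta$ contributes at most $Cq\exp(-c\delta^2/(q\sigma^2))$, which tends to zero by \eqref{q}.

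It remains to prove that
\begin{equation}\label{tail}
\Bigl\|\sum_{q<m\le M}b_m\Bigr\|_1\le C\Omega^2/q.
\end{equation}

{\it Step 3: far lines.} The bound \eqref{crude} is at most $C\sigma^2/x_m^2$. By \eqref{far}, the $x_m$ on far lines contribute at most $C(M/q)\sigma^2q^2/\Omega\le C/q$.

{\it Step 4: near lines.} The indices $m\in(q,M]$ for which $x_m$ lies on a given line and has a given sign form a progression $m=m_*+kq$. Here $1\le m_*\le q$, and $k$ ranges over an interval of positive integers. The function $s_m$ is the same for the whole progression. Rescale $y$ by $\sigma\sqrt q$. Then $\sigma^2\varphi''_{\sigma^2V_m}(y-x_m)\,\d y$ becomes $q^{-1}\Phi_k''(y)\,\d y$, where
$$
\Phi_k(y)=\varphi_{t_k}(y-y_k),\qquad t_k=V_m/q\asymp k,\qquad y_{k+1}-y_k=\mu:=-\frac\eta{\sigma\sqrt q}.
$$

For $k>\mu^{-2}$ use \eqref{crude}. The sum of $k^{-1}e^{-cy_k^2/k}$ over a dyadic block $[K,2K)$ is at most $CK^{-1}(1+\sqrt K/|\mu|)$. These indices therefore contribute $O(1/q)$.

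For $k\le\mu^{-2}$ put $\tau_k=t_{k+1}-t_k\in[c,C]$. The heat equation gives
$$
\Bigl\|\Phi_k''-\frac2{\tau_k}(\Phi_{k+1}-\Phi_k)\Bigr\|_1\le C\bigl(k^{-2}+|\mu|k^{-1/2}\bigr),
$$
and the right side has a bounded sum over this range. Now $\tau_k$ is the average of $v(z-(m+r)a)$ over $1\le r\le q$. When $k$ increases by one, each argument moves by $-\eta$, and its total displacement is at most $L\Omega$. As $v$ has bounded variation on $\TT$, we get $\sum_k|\tau_{k+1}-\tau_k|\le C\Omega$. Summation by parts yields $\|\sum_k\Phi_k''\|_1\le C\Omega$.

Each of the $O(\Omega)$ progressions thus contributes $O(\Omega/q)$, which proves \eqref{tail}. \hfill$\Box$

\medskip\noindent
{\bf Proof of \eqref{C1} and \eqref{C2}.} By \eqref{duh}, $G_M=H_M+\sum_{j=0}^{M-1}P^jE_{M-j}$. Let $B=\sup\nu$ and $B_0=\sup_{|z|\le\delta}\nu(z)$, which are finite. Fix $\omega$ and integrate against $\nu$, recalling that $\nu P^j-\nu$ is negligible. By Lemmas \ref{L1} and \ref{L2},
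$$
\int_\TT\Bigl|\frac{G_M(y,z)}M-\frac1L\Bigr|\nu(y)\,\d y\le\bigl(C\omega^{-1/2}+o(1)\bigr)B+CB_0\1_{\{|z|>\delta\}}+o(1),
$$
with $C$ independent of $\omega$. The left side bounds $|\nu(z)-1/L|$ up to a negligible term. Taking first $|z|\le\delta$ and then all $z$, we find $B\le C+(C\omega^{-1/2}+o(1))B$. A large $\omega$ gives \eqref{C1}. The same display then gives \eqref{C2}, since $1/N\le\delta$. \hfill$\Box$

\medskip\noindent
{\bf Proof of \eqref{C3}.} Fix a small $\epsilon>0$ and put $k_0=1+\lfloor\epsilon(\sigma N)^{-2}\rfloor$. Since $\sigma^2N^3\ge c$, we have $k_0\le CN$, and $k^2\sigma^2\le1/(2N)$ for $k<k_0$. By the definition of $N$, it follows that $\|k\alpha\|\ge1/(2N)$ for $1\le k<k_0$. For these $k$ and $|y|\le w$ we get $|y+ka|\ge L/(3N)$.

By \eqref{max}, the event $\{\max_{k<k_0}|W_k|\le L/(4N)\}$ has $\Pb_y$-probability at least $1-2e^{-c/\epsilon}$. On this event there is no return before $k_0$. By \eqref{gauss}, the law of $Y_{k_0}$ restricted to it has a density $\psi\le C\bar\varphi_{Ck_0\sigma^2}(\cdot-y-k_0a)$.

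Put $\beta=e^{-1/N}$ and $U=\sum_{k\ge0}\beta^k\psi P^k$, a bounded function. By \eqref{duh},
$$
U=U_1+UE,\qquad U_1=\psi+\sum_{k\ge1}\beta^k\psi h_k,\qquad E=(1-\beta)\sum_{m\ge1}\beta^mE_m.
$$
From \eqref{sum} and $k_0\le CN$ we obtain
$$
U_1(z)\le C\sum_{m\ge k_0}\beta^{m-k_0}\bar\varphi_{Cm\sigma^2}(z-y-ma)\le CN/\sqrt\epsilon.
$$
The kernel $E$ satisfies the bounds of Lemma \ref{L2} with $\Omega^2$ replaced by a constant. Hence
\begin{gather*}
\sup_{|z|\le\delta}U\le\sup U_1+o(1)\sup U,\\
\sup U\le\sup U_1+C\sup_{|z|\le\delta}U+o(1)\sup U.
\end{gather*}
So $\sup U\le CN/\sqrt\epsilon$. The probability in \eqref{C3} is therefore at most $2e^{-c/\epsilon}+Ce^\omega wN/\sqrt\epsilon$. Let $\sigma\to0$ and then $\epsilon\to0$. \hfill$\Box$

\subsection{Rational rotation number}

Let $\alpha=p/q$ in lowest terms and put $\ell=L/q$. Now $N=(q\sigma)^{-2}$ for small $\sigma$. Conditions \eqref{C1} and \eqref{C3} follow at once from the first part of the next lemma, and \eqref{C2} follows from the second.

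\begin{lemma}\label{L3}
For all $M,y,z$ we have $G_M(y,z)\le C(M+\sigma^{-2})$. If $M\sigma^2\to\infty$ and $z=o(\sigma)$, then $M^{-1}G_M(y,z)\to\kappa$ uniformly in $y$.
\end{lemma}

\noindent{\bf Proof.} {\it Step 1: the bound.} Fix $y_0$. Let $\chi$ be the $\ell$-periodic $C^1$ function of mean zero with
$$
\chi''(x)=\sigma^{-1}\1_{\{{\rm dist}(x,\,y_0+\ell\ZZ)\le2\sigma\}}-4/\ell.
$$
Then $|\chi|+|\chi'|\le C$. Since $a\in\ell\ZZ$, Taylor's formula gives $P\chi(x)-\chi(x)\ge c\sigma\1_{\{|x-y_0|\le\sigma\}}-C\sigma^2$. Summing along the chain, we get
$$
\sum_{k=0}^{M-1}\Pb_y(|Y_k-y_0|\le\sigma)\le C(M\sigma+1/\sigma).
$$
One more step of the chain, estimated by \eqref{one}, gives the bound on $G_M$.

{\it Step 2: the limit on the circle.} Let $M\sigma^2\to\infty$, choose the starting points $y$ arbitrarily, and put $F_\sigma=M^{-1}G_M(y,\cdot)$. These densities are uniformly bounded. For $k\le q$, the difference $F_\sigma P^k-F_\sigma$ is $o(\sigma^2)$ in $L^1$ and $o(1)$ in $L^\infty$. Along a subsequence we have weak$^*$ limits $F_\sigma\to F$ in $L^\infty(\TT)$ and $F_\sigma(\sigma\,\cdot)\to g$ in $L^\infty(\RR)$. The density $F$ is invariant under the shift by $a$, so it is $\ell$-periodic.

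Put $V(x)=\sum_{k=0}^{q-1}v(x+k\ell)$, $V_+=V(0)$ and $V_-=V(0-)$. Then $V(x)=V_+e^{-2x}$ on $[0,\ell)$, and $V_-=V_+e^{-2\ell}$. For smooth $\ell$-periodic $\chi$, the relation $\int F_\sigma(P\chi-\chi)=o(\sigma^2)$ gives $\int_0^\ell FV(\chi''-\chi')=0$. Thus $(FV)''+(FV)'=0$ on $\RR/\ell\ZZ$, and $FV$ is a constant $c_*$. The normalization $\int F=1$ gives
\begin{equation}\label{cstar}
\frac{c_*}{\sqrt{V_+V_-}}=\frac{2e^\ell}{q(e^{2\ell}-1)}=\kappa.
\end{equation}

{\it Step 3: the limit near the threshold.} The function $v$ is continuous at $a,2a,\dots,(q-1)a$. By \eqref{one}, if $t_\sigma\to t$, then $\sigma P^q(\sigma s,\sigma t_\sigma)\to\varphi_{V_\pm}(t-s)$ for $\pm s>0$, under a Gaussian majorant. So $g$ has a continuous version, $F_\sigma(z)\to g(0)$ for $z=o(\sigma)$, and
\begin{equation}\label{osc}
g=\varphi_{V_+}*g_++\varphi_{V_-}*g_-,\qquad g_\pm(t)=g(t)\1_{\{\pm t>0\}}.
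\end{equation}

To connect $g$ with $F$, take $\chi$ on $\TT$ equal to $|x|$ near $0$ and smooth elsewhere. Its second derivative is a smooth function $\chi_2$ plus a mass $2$ at zero. By Taylor's formula, up to a negligible term,
$$
P^q\chi(x)-\chi(x)=\sigma^2A_\sigma(x)+2\,\Ex_x\bigl(-\sgn(x)(x+W_q)\bigr)_+,\qquad|x|<L/2,
$$
where $A_\sigma\to V(\chi_2-\chi')/2$ boundedly off $\ell\ZZ$. The last term equals $\sigma\Lambda_\sigma(x/\sigma)$, where $\Lambda_\sigma$ converges in $L^1(\RR)$ to
$$
\Lambda(t)=2\,\Ex\bigl(\sqrt{V_\pm}\,\xi-|t|\bigr)_+,\qquad\pm t>0.
$$
Integrate against $\sigma^{-2}F_\sigma$. Since $FV=c_*$ and $\int(\chi_2-\chi')=-2$, we obtain
\begin{equation}\label{tan}
\int g\Lambda=c_*.
\end{equation}

{\it Step 4: the value $g(0)$.} Equation \eqref{osc} describes the invariant densities of an oscillating random walk (Kemperman \cite{Ke}). Vysotsky \cite{Vy} expresses its invariant measures through ladder heights. The one number that we need follows from a short argument of Wiener--Hopf type.

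Let $K_\pm$ be the unit mass at zero minus $\varphi_{V_\pm}$. By \eqref{osc}, $r:=K_+*g_+=-K_-*g_-$. This function equals $\varphi_{V_-}*g_-$ for $t>0$ and $-\varphi_{V_+}*g_+$ for $t<0$. So it has Gaussian tails, and by \eqref{tan},
$$
\int t\,r(t)\,\d t=\frac12\int g\Lambda=\frac{c_*}2.
$$
Write $\check g(t)=g(-t)$, and put $Q=g_+*\check g_-$. The function $Q$ vanishes for $t<0$ and equals $\int_0^tg(s)g(s-t)\,\d s$ for $t>0$. As the $K_\pm$ are even,
$$
K_+*K_-*Q=-r*\check r=K_+*K_-*\check Q.
$$
The Fourier transform of $K_+*K_-$ vanishes only at zero, so $Q-\check Q$ is a polynomial. It is odd and has linear growth, so it is a multiple of $t$. Letting $t\downarrow0$ identifies the multiple: $Q(t)=g(0)^2t_+$. Differentiate $K_+*K_-*Q=-r*\check r$ twice and take Fourier transforms. This gives
$$
g(0)^2\bigl(1-e^{-V_+k^2/2}\bigr)\bigl(1-e^{-V_-k^2/2}\bigr)=k^2|\hat r(k)|^2.
$$
As $k\to0$, we find $\hat r(0)=0$ and $g(0)^2V_+V_-=c_*^2$. By \eqref{cstar}, $g(0)=\kappa$ for every subsequence. \hfill$\Box$

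\subsection{Necessity}

It remains to prove (c)$\Rightarrow$(a). Now call $j<n$ a hit if $Y_j\in[0,u/n)$, and let $\Pi_n(u)$ be the probability of no hit. By \eqref{ind} and \eqref{C1}, (c) implies that $\Pi_n(u)\to e^{-\kappa u}$ for every $u>0$.

Suppose that $n\le CN$ along a subsequence. We show that, along a further subsequence, one of the following holds for all large $u$:
\begin{align}
c_0\le\liminf\Pi_n(u)&\le\limsup\Pi_n(u)\le c_0+Ce^{-cu^2}\quad\text{for some }c_0\ge0,\label{light}\\
\liminf\Pi_n(u)&\ge cu^{-C}.\label{heavy}
\end{align}
Each is incompatible with an exponential limit.

There are coprime integers $p,q$, depending on $n$, such that $\eta=qa-pL$ and
$$
1\le q\le n,\qquad nq^2\sigma^2\le C,\qquad n|\eta|\le C.
$$
Indeed, the minimizer in the definition of $N$ will do if it is at most $n$. Otherwise $n^3\sigma^2\le C$, and we use Dirichlet's theorem. Put $\ell=L/q$, $s=\sigma\sqrt q$ and
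$$
x_j=Y_0+j\eta/q+W_j\in\RR.
$$
Then $Y_j=x_j+jp\ell$ modulo $L$, so a hit requires $x_j$ to be within $u/n$ of $\ell\ZZ$. After passing to a subsequence, we are in one of four cases.

\medskip
{\it Case 1: $n/q$ is bounded.} Then $n^3\sigma^2\le C$. One of the points $Y_0+ja$, $j<q$, lies within $C/n$ of $u/(2n)$. If there is no hit, then $\max_{j<n}|W_j|\ge(u/2-C)/n$. By \eqref{max} we get \eqref{light} with $c_0=0$.

\medskip
{\it Case 2: $n/q\to\infty$ and $nq^2\sigma^2\ge c$.} By \eqref{C1}, there is a $\delta_1>0$ such that ${\rm dist}(x_0,\ell\ZZ)>2\delta_1/q$ with probability at least $1/2$. The increments of $t_j=q(x_j-x_0)/\delta_1$ have conditional mean $O(1/n)$, second moment $\asymp1/n$, and third absolute moment $O(n^{-3/2})$.

The $C^3$ function $\chi(t)=(1-t^2)_+^4$ satisfies $w\chi''+w'\chi'\ge-C\chi$ whenever $w\asymp1$ and $w'=O(1)$. Hence
$$
\Ex\bigl(\chi(t_{j+1})\mid Y_0,\dots,Y_j\bigr)\ge(1-C/n)\chi(t_j)-Cn^{-3/2}.
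$$
Kill the process when it leaves $(-1,1)$ and iterate. Conditionally on $Y_0$, it survives up to time $n$ with probability at least $c$. As $u/n=o(1/q)$, we get $\liminf\Pi_n(u)\ge c/2$ for every $u$. This implies \eqref{heavy}.

\medskip
In the last two cases $n/q\to\infty$ and $nq^2\sigma^2\to0$. By \eqref{max}, $q\max_{j\le n}|W_j|\to0$ in probability. Also $u/n$ and $|\eta|$ are $o(1/q)$.

\medskip
{\it Case 3: $ns$ is bounded, or $n\eta\to0$.} Let $c_0$ be the limit of the probability that the segment from $x_0$ to $x_0+n\eta/q$ misses $\ell\ZZ$. By \eqref{C1}, an endpoint of this segment is within $\epsilon/q$ of $\ell\ZZ$ with probability $O(\epsilon)$. So, outside an event of probability $o(1)$, the following holds. If the segment misses $\ell\ZZ$, there is no hit. If it contains a point $-i\ell$, then the numbers $x_j+i\ell$ with $jp\equiv i\pmod q$, which represent the corresponding $Y_j$, start on one side of $[0,u/n)$ and end on the other.

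If $n\eta\to0$, then $c_0=1$ and we are done. Otherwise $ns$ is bounded. To pass the interval without a hit, the sequence must jump over it. By \eqref{C1} and \eqref{max}, this has probability at most
$$
Cn\int_0^\infty\sup_y\Pb_y\bigl(|\eta+W_q|\ge u/n+t\bigr)\,\d t\le Ce^{-cu^2}.
$$
This proves \eqref{light}.

\medskip
{\it Case 4: $ns\to\infty$ and $n|\eta|\ge c$.} Here $\mu=|\eta|/s\to0$ and $s=o(\mu)$. Split the time into a fixed number $K$ of blocks, so that $j\eta/q$ varies by at most $\ell/8$ in each. Count a hit only if it occurs before $|W_j|$ first exceeds $\ell/16$, and not at one of the first $q$ times of its block. The probability of an uncounted hit is $o(1)$.

Condition on the past at the start of a block, and let $-i\ell$ be the point of $\ell\ZZ$ nearest to $x_j$ at that time. A counted hit in the block can occur only at a time with $jp\equiv i\pmod q$ and $x_j+i\ell\in[0,u/n)$. Let $t_0,t_1,\dots$ be the values of $\sgn(\eta)(x_j+i\ell)/s$ at the times of the block in this residue class. Conditionally on the past, an increment $\Delta=t_{k+1}-t_k$ has mean at least $\mu/2$, second moment at least $c$, and uniformly sub-Gaussian tails.

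If $t_k$ is observed at time $j$, a counted hit at time $j+q$ requires $|W_{j+l}-W_j|\le\ell/8$ for $l\le q$. It therefore requires $s|t_k|\le\ell/4$, and then $|Y_j+la|>\ell/8$ for $1\le l<q$. So \eqref{gauss} applies, and the conditional probability of this hit is at most
\begin{equation}\label{loss}
C\frac u{ns}\,e^{-2|t_k|}\le Cu\mu\,e^{-2|t_k|}.
\end{equation}

Put $\psi(t)=\log(1+e^t)$ and $\chi=1-e^{-c_1\mu\psi}$. We have $\psi''(t)\ge e^{-|t|}/4$, and
$$
|\psi(t+\Delta)-\psi(t)|\le|\Delta|\min\bigl(1,\psi'(t)e^{|\Delta|}\bigr).
$$
Using $1-e^{-x}\ge x-x^2e^{|x|}$, we obtain for a small fixed $c_1$
\begin{align*}
\Ex\,\chi(t+\Delta)-\chi(t)&\ge e^{-c_1\mu\psi(t)}\Bigl[c_1\mu\bigl(\tfrac12\mu\psi'(t)+ce^{-|t|}\bigr)-Cc_1^2\mu^2\psi'(t)\Bigr]\\
&\ge c\mu\,e^{-2|t|}.
\end{align*}
At a hit, $\chi\le C\mu$. Compare the last display with \eqref{loss}. For $\epsilon=c/u$ with $c$ small, and for large $n$, the process
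$$
\bigl(\epsilon+\chi(t_k)\bigr)\1_{\{\text{no counted hit among }t_0,\dots,t_k\}}
$$
is a submartingale. It starts above $\epsilon$ and is bounded by $1+\epsilon$. So the block contains no counted hit with conditional probability at least $\epsilon/(1+\epsilon)$. Multiplying over the blocks gives $\liminf\Pi_n(u)\ge(c/u)^K$, which is \eqref{heavy}.

This completes the proof of Theorem \ref{T2}. \hfill$\Box$

\section{Examples}

For fixed $\sigma$, it is shown in \cite{CK} that $n^2\Ex(\tilde\vartheta_n-\vartheta)^2\to\Ex\tilde u_\gamma^2/\lambda^2$. Here $\gamma=|\rho|\vartheta/\sigma$, and $\tilde u_\gamma$ is the Bayesian limit for unit intensity. Dachian and Negri \cite{DN} proved that $\Ex\tilde u_\gamma^2\to1/2$ as $\gamma\to\infty$. Together with Theorem \ref{T1}, this gives
$$
\lim_{\sigma\to0}\lim_{n\to\infty}n^2\Ex(\tilde\vartheta_n-\vartheta)^2=\frac{\vartheta^2}2\times
\begin{cases}L^2,&\alpha\text{ irrational},\\ q^2\sinh^2(L/q),&\alpha=p/q.\end{cases}
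$$
The quantity $q\sinh(L/q)$ exceeds $L$ and tends to $L$ as $q\to\infty$. So the limiting risk, like Thomae's function, is continuous at the irrational values of $\alpha$ and has a spike at every rational value. Some values are given below. The last column is the ratio of the risk to its limit along irrational $\alpha$. The spikes can be arbitrarily high, since $1/\kappa=|\rho_1|-|\rho_2|$ when $|\rho_1\rho_2|=1$.

\begin{center}
\begin{tabular}{|cccccc|}
\hline
$\rho_1$&$\rho_2$&$\alpha$&$1/\kappa$&$L$&$(\kappa L)^{-2}$\\
\hline
2&1/3&irrational&1.792&1.792&1\\
2&1/2&1/2&1.5&1.386&1.17\\
4&1/2&2/3&2.25&2.079&1.17\\
10&1/10&1/2&9.9&4.605&4.62\\
\hline
\end{tabular}
\end{center}

Next take $\sigma_n=n^{-r}$. Condition (a) always holds for $r<1/2$. For $r>1/2$ it fails exactly when, for infinitely many $n$, some $m\le Cn^{r-1/2}$ satisfies $\|m\alpha\|\le C/n$. Hence it holds if and only if
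$$
m^{2/(2r-1)}\|m\alpha\|\to\infty\qquad(m\to\infty).
$$
If $\alpha$ is irrational with irrationality exponent $\mu_\alpha\in[2,\infty]$, the critical power is therefore
$$
r_c=\frac12+\frac1{\mu_\alpha-1}.
$$
For almost all slopes, the Poisson limit holds if and only if $r<3/2$. For rational $\alpha$, it holds if and only if $r<1/2$.

\section{One-sided threshold}

Replace $|X_j|$ by $X_j$ in the indicators of \eqref{model}, and let $\rho_1>1>\rho_2>0$. This model is not ergodic, because a large negative value starts an escape to $-\infty$. With small noise, however, it follows the recursion for $R_j$ until it first leaves $\vartheta J$.

Let $X_0$ have the law of the modulus of the stationary solution of \eqref{model}. When $\sigma_n^2\log n\to0$, the probability of leaving $\vartheta J$ before time $n$ is negligible. Theorem \ref{T2} therefore holds for this model too, with the same $N$ and $\lambda_0$, and with $X_j$ in place of $|X_j|$.

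\section{Discussion}

The form of $N(\sigma)$ has a simple explanation. The $m$-th harmonic on the circle averages out either by rotation, in time $1/\|m\alpha\|$, or by diffusion, in time $1/(m\sigma)^2$. The slowest harmonic needs a time of order $N(\sigma)$. For irrational $\alpha$ we have $N(\sigma)=o(\sigma^{-2})$. By \eqref{max}, a sample with $N\ll n\ll\sigma^{-2}$ stays within $o(1)$ of a single deterministic orbit, and yet its points near the threshold are asymptotically Poisson.

The spike at $\alpha=p/q$ has a different cause. The rotation now averages the variance of the noise over only $q$ points, and the average $V$ keeps a jump at the threshold. The limit density $F$ inherits a jump by the factor $e^{2L/q}$. Lemma \ref{L3} shows that the likelihood sees the geometric mean $\sqrt{F(0+)F(0-)}$ of the two one-sided values.

Theorem \ref{T2} concerns convergence in distribution. We do not claim convergence of moments when $\sigma$ and $n$ vary together. When $n/N$ stays bounded, we have shown that the Poisson limit fails, but we have not classified the limits which replace it. The assumption $\sigma^2\log n\to0$ excludes only samples long enough to contain innovations of the order of the threshold, and it is not used in Theorem \ref{T1}.

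\end{document}
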